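# THE SLOWEST AGENT IN RUNNING CONSENSUS: COVER TIMES AND OPTIMAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast the slowest agent in running consensus approaches the belief of a fusion center, and which weights make it fastest. We consider a Gaussian linear model of fixed dimension, equal and constant information matrices, and a symmetric nonnegative weight matrix $Q$. The expected largest Kullback-Leibler divergence is asymptotic to $\Lambda(Q)/t$. We show that $\Lambda(Q)$ is asymptotically the cover time of the Markov chain $Q^2$ whenever hitting times are small compared with it. We then prove that $\Lambda$ is strictly convex in $Q$ and can be approximately minimized in randomized polynomial time. Finally, we solve the design problem on random geometric graphs in the unit square with $N$ agents and mean degree $c\log N$, $c>1$. The optimum is asymptotic to $(1+\frac1{2c})N\log N$. Reaching it requires putting almost all weight on links of almost maximal length, so equal link weights are strictly suboptimal.

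**Index Terms**— Distributed estimation, running consensus, cover time, Gaussian free field, weight design

## 1. INTRODUCTION

In this paper we study the estimator of Wang and Djurić [1], in which agents apply running consensus [2] to the sufficient statistics of a linear model. They examine whether each belief approaches that of a fusion center, and they simulate the Kullback-Leibler (KL) divergence on random geometric graphs with equal link weights. We ask how long it takes until *all* beliefs are close to that of the fusion center at once, and how the weights should be chosen for that purpose.

The closest earlier work on weights concerns the spectral radius [3] or the mean-square deviation of a noisy consensus iteration. The latter is convex in the weights [4] and can be expressed through hitting times of $Q^2$ [5]. These criteria are second-order quantities, whereas ours depends on the joint extremes of the deviations. On random geometric graphs, the best mixing rate is known up to constant factors [6], and cover times have been studied for the simple random walk [7, 8]. We optimize over all symmetric nonnegative weights and obtain the leading constant. To our knowledge, neither the convexity of the slowest-agent criterion nor its optimum has been established before.

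We use several existing ideas. Noisy averaging is known to produce Gaussian free fields [9], and our link to cover times rests on [10, 11]. Convexity of a Gaussian width in a diagonal design matrix appears in [12]. Averaging weights over a symmetry group is used in [6, 13]. A random network has no symmetries, so we will average over the symmetries of a space of test functions.

Section 2 gives the model, and Section 3 describes the divergences and a design method. Section 4 treats arbitrary networks, Section 5 treats random geometric ones, and Section 6 concludes.

## 2. PROBLEM STATEMENT

There are $N\ge2$ agents on a connected undirected graph $G$ with Laplacian $L$. Agent $i$ observes
$$y_i[t]=H_i[t]\theta+w_i[t],\qquad \theta\in\mathbb R^K,$$
where the noises $w_i[t]\sim\mathcal N(0,\Sigma_i)$ are independent. Put $P_i[t]=H_i[t]^\top\Sigma_i^{-1}H_i[t]$ and $s_i[t]=H_i[t]^\top\Sigma_i^{-1}y_i[t]$. Except in Remark 1, we assume
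$$P_i[t]=P\succ0\quad\text{for all }i,t.\tag{1}$$

Starting from zero, the method of [1] computes
$$D_i[t]=\sum_jq_{ij}D_j[t-1]+NP_i[t],\qquad \eta_i[t]=\sum_jq_{ij}\eta_j[t-1]+Ns_i[t].$$
The belief of agent $i$ is $\beta_i[t]=\mathcal N(D_i^{-1}\eta_i,D_i^{-1})$. The belief $\beta_{fc}[t]$ of the fusion center has the same form, with $D_{fc}$ and $\eta_{fc}$ the sums of all $P_j[\tau]$ and $s_j[\tau]$ up to time $t$.

Let $J=\mathbf1\mathbf1^\top/N$. The admissible set $\mathcal Q$ consists of the symmetric stochastic matrices whose off-diagonal entries are supported on $G$ and whose spectral radius $\rho=\rho(Q-J)$ is below one. This set is convex. Our criterion is
$$\Lambda(Q)=\lim_{t\to\infty}t\,\mathbb E\max_i d_i[t],\qquad d_i[t]=D_{KL}(\beta_i[t]\,\|\,\beta_{fc}[t]).$$

## 3. DIVERGENCES AND CHOICE OF WEIGHTS

Under (1), $D_i[t]=D_{fc}[t]=NtP$. Writing $s_j[\tau]=P\theta+P^{1/2}z_j[\tau]$ with independent standard Gaussian $z_j[\tau]$, we obtain
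$$t\,d_i[t]=\frac N2|X_i[t]|^2,\qquad X_i[t]=\sum_{s=0}^{t-1}\sum_j(Q^s-J)_{ij}\,z_j[t-s].$$
Let $A=A(Q)=I-Q^2$, and let $A^+$ be its pseudoinverse. The $K$ coordinates of $X[t]$ are independent Gaussian vectors in $\mathbf1^\perp$ with covariance $(I-Q^{2t})A^+$. Hence
$$\Lambda(Q)=\frac N2\,\mathbb E\max_i|X_i|^2,\tag{2}$$
where the coordinates $X^{(1)},\dots,X^{(K)}$ of $X$ are independent with covariance $A^+$. Each is the Gaussian free field of the network with conductances $(Q^2)_{ij}$. We write
$$\mu=\mathbb E\max_iX_i^{(1)},\qquad R=\max_{i,j}\mathbb E(X_i^{(1)}-X_j^{(1)})^2.$$

We propose to choose the weights offline as follows. Fix $\delta\in(0,1/2]$ and put $Q_\circ=I-L/(2N)$. Run projected stochastic gradient descent on the polytope $\mathcal Q_\delta=(1-\delta)\overline{\mathcal Q}+\delta Q_\circ$ with sample cost
$$\frac N2\max_i\big|\big((A(Q)^+)^{1/2}Z\big)_i\big|^2,\tag{3}$$
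where $Z$ is a fresh $N\times K$ standard Gaussian matrix. Return the average of the iterates.

## 4. ANALYSIS

We use three standard facts about centered Gaussian families. Larger increment variances give a larger expected maximum (Sudakov–Fernique). The expected maximum of $n$ variables with variances at most $s$ is at most $\sqrt{2s\log n}$. The maximum is sub-Gaussian about its mean with variance parameter $s$.

For a positive definite quadratic form $B$ on a finite-dimensional space, $Z_B$ denotes the Gaussian vector with *precision* $B$, that is, with density proportional to $e^{-B(z)/2}$.

**Lemma 1** *If $\Psi$ is convex and of polynomial growth, then $B\mapsto\mathbb E\Psi(Z_B)$ is nonincreasing and convex.*

*Proof:* If $B\preceq B'$, then $Z_B$ is distributed as $Z_{B'}$ plus an independent centered Gaussian vector. Jensen's inequality gives monotonicity.

Given $B_0$ and $B_1$, choose a basis $(u_k)$ that diagonalizes both, with diagonal entries $b_{0k}$ and $b_{1k}$. For independent standard Gaussian $g_k$, the function $s\mapsto\mathbb E\Psi(\sum_ks_kg_ku_k)$ is convex and even in each coordinate. It is therefore nondecreasing in each $s_k\ge0$. Convexity in $B$ follows because $s_k=((1-\lambda)b_{0k}+\lambda b_{1k})^{-1/2}$ is convex in $\lambda$. □

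The first theorem identifies $\Lambda$. Let $t_{cov}$ and $t_{hit}$ be the largest expected cover and hitting times of the Markov chain $Q^2$.

**Theorem 1** *Under (1), for every $Q\in\mathcal Q$ and $t\ge1$,*
$$(1-\rho^{2t})\Lambda(Q)\le t\,\mathbb E\max_id_i[t]\le\Lambda(Q).$$
*Moreover, for a universal constant $C$,*
$$|\Lambda(Q)-t_{cov}|\le C\big(\sqrt{Kt_{cov}t_{hit}}+Kt_{hit}\big).$$

*Proof:* The first claim follows from Lemma 1, since the covariance of each coordinate of $X[t]$ lies between $(1-\rho^{2t})A^+$ and $A^+$.

Since $\sum_jX_j=0$, all entries of $A^+$ are at most $R$. For unit vectors $e,e'\in\mathbb R^K$,
$$\mathbb E(\langle X_i,e\rangle-\langle X_j,e'\rangle)^2=\mathbb E(X_i^{(1)}-X_j^{(1)})^2+A^+_{ij}|e-e'|^2.$$
As in Chevet's inequality, comparison with $X_i^{(1)}+\sqrt R\langle g,e\rangle$, for an independent standard Gaussian $g$, gives $\mathbb E\max_i|X_i|\le\mu+\sqrt{KR}$. The variance of $\max_i|X_i|$ is at most $R$. Thus
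$$\frac N2\mu^2\le\Lambda(Q)\le\frac N2\big[(\mu+\sqrt{KR})^2+R\big].\tag{4}$$

Our network has total conductance $N$. For such a network, [10] gives $N\mu^2\le Ct_{cov}$, and [11, Corollary 1.5 and Remark 1.4] then gives $|t_{cov}-N\mu^2/2|\le C\sqrt{t_{cov}t_{hit}}$. The commute-time identity gives $NR\le2t_{hit}$. Substituting into (4) completes the proof. □

In particular, when $Kt_{hit}\ll t_{cov}$, the dimension $K$ does not affect the leading term.

**Remark 1** Replace (1) by $aP\preceq P_i[t]\preceq bP$, with deterministic $P_i[t]$ and $0<a\le b$. Then all limit points of $t\,\mathbb E\max_id_i[t]$ lie in $[\frac ab\Lambda,\frac ba\Lambda]$, with $\Lambda$ given by (2). Indeed, $D_i-D_{fc}=O(1)$, so $t\,d_i=\frac t2\zeta_i^\top D_{fc}^{-1}\zeta_i+o(1)$ in $L^1$, where $\zeta_i$ is the centered part of $\eta_i-\eta_{fc}$. We have $aNtP\preceq D_{fc}\preceq bNtP$. The joint covariance of the vectors $P^{-1/2}\zeta_i/N$ lies between $a$ and $b$ times that of $X[t]$. Lemma 1 now applies.

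The second theorem shows that designing for the slowest agent is a convex problem.

**Theorem 2** *Assume (1).*

*(a) $\Lambda$ is strictly convex on $\mathcal Q$ and has a unique minimizer. If $G$ is edge-transitive, the minimizer has the form $I-\epsilon L$.*

*(b) For any tolerances $\tau_i>0$, the probability $\lim_t\Pr(t\,d_i[t]\le\tau_i\text{ for all }i)$ is a log-concave function of $Q$.*

*(c) With a number of steps polynomial in $N,K,1/\delta$ and a suitable step size, the method of Section 3 returns $\widehat Q$ with $\mathbb E\Lambda(\widehat Q)\le(1+3\delta)\min_{\mathcal Q}\Lambda$.*

*Proof:* For $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$,
$$A(Q_\lambda)=(1-\lambda)A(Q_0)+\lambda A(Q_1)+\lambda(1-\lambda)(Q_0-Q_1)^2.\tag{5}$$

(a) Apply Lemma 1 on $\mathbf1^\perp\otimes\mathbb R^K$ with $\Psi(x)=\max_i|x_i|^2$. Together with (5), this gives convexity. Monotonicity is strict for this $\Psi$, because $\Psi(x+y)+\Psi(x-y)-2\Psi(x)$ is nonnegative, continuous, and positive at $x=0$, $y\ne0$. The last term of (5) therefore makes the convexity strict.

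A minimizer exists because $\Lambda\ge\frac12\operatorname{tr}A^+\ge1/(2(1-\rho^2))$. Being unique, it is invariant under the automorphisms of $G$. On an edge-transitive graph its link weights are thus equal.

(b) The probability is $\Pr(X\in\mathcal K)$ for a fixed symmetric convex set $\mathcal K$. By Anderson's inequality, it is nondecreasing in the precision of $X$. Diagonalize the two precisions simultaneously, as in Lemma 1. By (5) and the inequality of arithmetic and geometric means, the precision for $Q_\lambda$ dominates the diagonal form with entries $b_{0k}^{1-\lambda}b_{1k}^{\lambda}$. The claim now follows from the theorem of [14]: for a symmetric convex set $\mathcal K'$, the standard Gaussian measure of $\operatorname{diag}(e^{t_1},\dots,e^{t_n})\mathcal K'$ is log-concave in $(t_1,\dots,t_n)$.

(c) By (5), passing from $\mathcal Q$ to $\mathcal Q_\delta$ increases the minimum by a factor of at most $1/(1-\delta)$. Since $\lambda_2(L)\ge4/N^2$, (5) also gives $A\succeq\delta N^{-3}(I-J)$ on $\mathcal Q_\delta$. The gradient of (3) is therefore an unbiased estimate of $\nabla\Lambda$ whose second moment is at most some $V^2$ polynomial in $N,K,1/\delta$. The polytope has Frobenius diameter at most $2\sqrt N$. For a convex objective, $T$ averaged steps give expected error $O(V\sqrt{N/T})$ [15]. Make this at most $\delta/2$ and use $\Lambda\ge1/2$. □

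## 5. RANDOM GEOMETRIC NETWORKS

Place the agents at independent uniform points $x_i\in\Omega=[0,1]^2$, and link those at distance at most $r$, where
$$\pi Nr^2=c\log N.$$
The simulations in [1] use $c=\pi$. We write "whp" for "with probability tending to one as $N\to\infty$". Define the normalized mean-square link length
$$\sigma(Q)=\frac1{Nr^2}\sum_{i,j}q_{ij}|x_i-x_j|^2\le1.$$

**Theorem 3** *Assume (1), and fix $K$ and $c>1$.*

*(a) For every fixed $\delta\in(0,1)$, whp all $Q\in\mathcal Q$ satisfy*
$$\Lambda(Q)\ge(1-\delta)\Big(1+\frac1{2c(\sigma(Q)+\delta)}\Big)N\log N.$$

*(b) In probability,*
$$\frac{\min_{\mathcal Q}\Lambda}{N\log N}\to1+\frac1{2c}.$$

Asymptotically optimal weights must therefore have $\sigma(Q)\to1$. Equal weights $I-\epsilon L$ need $\epsilon\le1/\max_i\deg(i)$, so their $\sigma$ is at most the average of $|x_i-x_j|^2/r^2$ over the links. This average tends to $1/2$ by Chebyshev's inequality. Equal weights thus give $\Lambda\ge(1+1/c-o(1))N\log N$. Their excess over $N\log N$, the asymptotic optimum of a fully connected network, is at least twice the necessary one.

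### Proof of (a)

**Step 1: test functions.** View $\Omega$ as the unit torus $\mathbb T$. Put $m=\lfloor\sqrt N/\log N\rfloor$ and $n=\lfloor m/\log N\rfloor$. Whp every cell of the $m\times m$ grid contains an agent. Choose one from each cell and call the resulting set $U$.

Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $0<|k|_\infty\le n$. For $\phi\in\mathcal T$, write $\phi_i=\phi(x_i)$ and define
$$B(\phi)=\sum_{i,j}q_{ij}(\phi_i-\phi_j)^2+\frac1\delta\sum_{u\in U}\sum_j(Q^2)_{uj}(\phi_u-\phi_j)^2+\delta Nr^2\int_{\mathbb T}|\nabla\phi|^2.$$
Let $f_i=\phi_i+h_i$, with $h$ supported on $U$. We have $A\preceq2(I-Q)$, $A\preceq I$, and
$$2h^\top A\phi\le\delta|h|^2+\delta^{-1}\sum_{u\in U}(A\phi)_u^2.$$
Applying Jensen's inequality to the last sum gives
$$f^\top Af\le(1+\delta)\big(B(\phi)+|h|^2\big).$$

For $\nu\perp\mathbf1$, $\nu^\top A^+\nu=\sup_f(2\nu^\top f-f^\top Af)$. Restrict this supremum to the functions above and apply Sudakov–Fernique. With independent standard Gaussian $\xi_u$, we get
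$$\sqrt{1+\delta}\;\mu\ge\mathbb E\max_{u\in U}\big(Z_B(x_u)+\xi_u\big).\tag{6}$$

**Step 2: averaging.** With $p$ ranging over the grid points, set
$$\Psi(\phi)=\int_{\mathbb T}\mathbb E_\xi\max_p\big(\phi(p+y)+\xi_p\big)\,dy.$$
This functional is convex and invariant under translations and quarter-turns of $\mathbb T$. The integrand is periodic under the grid, so $y$ may be confined to one cell.

By Bernstein's inequality, $\phi$ varies by at most $4\pi(n/m)\|\phi\|_\infty$ on a cell. The last term of $B$ ensures $\operatorname{Var}Z_B(x)=O(1)$, and hence $\mathbb E\|Z_B\|_\infty\le2\,\mathbb E\max_p|Z_B(p)|=O(\sqrt{\log N})$. The right side of (6) is therefore $\mathbb E\Psi(Z_B)+o(1)$, uniformly in $Q$.

Let $\bar B$ be the average of $B$ over translations and quarter-turns. The corresponding average of $(\phi(x+z)-\phi(x))^2$ is at most $\frac12|z|^2\int|\nabla\phi|^2$. Since $|U|=o(N)$, for large $N$,
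$$\bar B(\phi)\le B_0(\phi):=\kappa\int|\nabla\phi|^2,\qquad\kappa=\frac{Nr^2}2(\sigma(Q)+3\delta).$$
By invariance, Lemma 1 and the stationarity of $Z_{B_0}$,
$$\mathbb E\Psi(Z_B)\ge\mathbb E\Psi(Z_{\bar B})\ge\mathbb E\Psi(Z_{B_0})=\mathbb E\max_p\big(Z_{B_0}(p)+\xi_p\big).\tag{7}$$

**Step 3: the averaged field.** For a displacement $z\in[-\frac12,\frac12]^2$, the increment variance of $Z_{B_0}$ is
$$\frac1\kappa\sum_{0<|k|_\infty\le n}\frac{1-\cos(2\pi k\cdot z)}{2\pi^2|k|^2}=\frac{\log(1+n|z|)+O(1)}{\pi\kappa}.$$
Here the frequencies below $1/|z|$ contribute $O(1)$ to the sum. On a dyadic shell of radius $2^j>1/|z|$, summation by parts bounds the cosine terms by $O(2^{-j}/|z|)$.

Put $v=1/(2c(\sigma(Q)+3\delta))$. Take grid points in $[0,\frac12]^2$ at distance $d/m$, where $1\le d\le m$. The last field in (7) has increment variance at least $2+2v\log d/\log m-o(1)$ between them. For any fixed $C$, this is at least
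$$(1-o(1))\,2(1+v)\,\frac{\log d+C}{\log m}.$$

Now consider the free field with unit conductances and zero boundary values on a lattice box of side $\lfloor m/2\rfloor$. Its increment variances are at most the resistances of $\mathbb Z^2$, which are $\pi^{-1}\log d+O(1)$. Its expected maximum is $(\sqrt{2/\pi}+o(1))\log m$ [16]. By Sudakov–Fernique, (7) is at least $(1-o(1))\sqrt{2(1+v)\log N}$. Combining this with (4) and (6), and renaming $3\delta$ as $\delta$, proves (a). □

### Proof of (b)

The lower bound follows from (a). For the upper bound we construct weights. Fix $\delta\in(0,1/4)$. The constants $C$ below may depend on $c$ and $\delta$.

**Step 1: cells.** We use a tessellation argument in the manner of [17]. Let $H(x)=1-x+x\log x$, and choose $\gamma\in(0,1/2)$ with $cH(\gamma)>1$. Let $S=\{z\in\mathbb Z^2:|z|\le k\}$. Since $|S|\sim\pi k^2$, we can fix an integer $k\ge1/\delta$ with
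$$m_0:=\frac{\pi(k+2)^2}{cH(\gamma)}<|S|-1.$$
Divide $\Omega$ into cells of side $h=1/\lceil(k+2)/r\rceil$, and put $\ell=kh$ and $\bar n=Nh^2$.

Two cells are *linked* if their centers are within distance $\ell$. All agents in linked cells are neighbors. A cell $a$ with $n_a$ agents is *full* if $n_a\ge\gamma\bar n$, and *regular* if $n_a\ge(1-\delta)\bar n$. Extend the configuration to the plane by reflection in the sides of $\Omega$. Folding back sends linked cells to linked or identical cells.

A *window* is a square block of $\lfloor\log N\rfloor^2$ cells. We claim that whp:

- **(G1)** Every window contains at most $m_0$ non-full cells and at most $C$ irregular cells.

By Chernoff's bound, $j$ given cells of $\Omega$ are all non-full with probability at most $e^{-j\bar nH(\gamma)}=N^{-j/m_0+o(1)}$. For fixed $j$, a window offers $N^{o(1)}$ choices of $j$ cells. Up to periodicity, there are three kinds of windows:

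- At most $N$ cross no reflection line. Whp each has at most $m_0$ non-full cells.
- $N^{1/2+o(1)}$ cross one line. Whp each has at most $m_0/2$ distinct non-full cells after folding, and each such cell appears at most twice.
- $N^{o(1)}$ cross two lines. Whp these have no non-full cells.

The same argument with $1-\delta$ in place of $\gamma$ bounds the irregular cells.

From (G1) we deduce:

- **(G2)** Every cell $a$ is linked to a full cell $b(a)$. Any two full cells within distance $10\ell$ are joined by a chain of at most $C$ linked full cells.

The first assertion holds because $|S|>m_0$. For the second, take $\lfloor m_0\rfloor+1$ consecutive square annuli of width $k$ cells surrounding both cells. One annulus consists of full cells only. It is connected, and a chain cannot jump over it.

Let $W$ be the set of full cells reachable from one of the two given cells within the square enclosed by that annulus. For finite nonempty subsets of $\mathbb Z^2$, $|W+S|\ge|W|+|S|-1$. So more than $m_0$ cells outside $W$ are linked to $W$. One of them is full, and by the definition of $W$ it lies in the annulus. Both given cells are thus joined to the annulus within a box of boundedly many cells.

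**Step 2: weights.** For distinct cells of $\Omega$, let $w_{ab}=w_{ba}$ be the sum of those of the following terms that apply:

- $\min(\gamma,\delta)\bar n/(2|S|)$, if $a$ and $b$ are linked and full;
- $(1-2\delta)\bar n/4$, if both are regular and differ by exactly $k$ cells along one axis;
- $\min(n_a,\sqrt{\log N})$, if $a$ is non-full and $b=b(a)$.

Put $w_{aa}=n_a-\sum_{b\ne a}w_{ab}$, which is nonnegative for large $N$. For $i\in a$ and $j\in b$, define
$$q'_{ij}=\frac{w_{ab}}{n_an_b},\qquad Q=\delta I+(1-\delta)Q'.$$
The matrix $Q'$ is symmetric and stochastic, and it is irreducible by (G2). Hence $Q\in\mathcal Q$. If $w_{ab}>0$, then $\max(n_a,n_b)\ge\sqrt{\log N}$. Since $w_{ab}\le\min(n_a,n_b)$, all entries of $Q'$ are at most $(\log N)^{-1/2}$.

For $q=\delta+(1-\delta)p$, the function
$$\frac1{1-q^2}-\frac{p^2}{2(1-\delta)(1-p)}$$
extends smoothly to $p\in[-1,1]$. It is therefore at most $(1-\delta^2)^{-1}+C|p|$. Put $\nu=Q'(e_i-e_j)$, where $e_i$ is the $i$th coordinate vector. Then $|\nu|=o(1)$, and the spectral theorem gives
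$$\mathbb E(X_i^{(1)}-X_j^{(1)})^2\le\frac2{1-\delta^2}+\frac{\nu^\top(I-Q')^+\nu}{2(1-\delta)}+o(1).\tag{8}$$

**Step 3: comparison with the continuum.** We compare energies by smoothing, as in [18]. Given $f\in\mathbb R^N$, let $F_a$ be its mean on a nonempty cell $a$. Then
$$\mathcal E:=\frac12\sum_{a,b}w_{ab}(F_a-F_b)^2\le f^\top(I-Q')f.$$
Put $\widehat F_a=F_a$ on full cells and $\widehat F_a=F_{b(a)}$ on the others. For $i\in a$,
$$((Q'f)_i-\widehat F_a)^2\le\mathcal E/\sqrt{\log N}.\tag{9}$$
For a full cell, Jensen's inequality gives the stronger bound $\mathcal E/n_a$. For a non-full cell, the difference is $(w_{aa}/n_a)(F_a-F_{b(a)})$, which vanishes unless $w_{a,b(a)}=\sqrt{\log N}$.

Extend $\widehat F$ by reflection, and let $g(x)$ be its average over the square of side $\ell$ centered at $x$. By (G2), the squared difference of $\widehat F$ between cells within distance $5\ell$ is at most $C/\log N$ times the part of $\mathcal E$ carried by boundedly many nearby cells.

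Each partial derivative of $g$ is an average of difference quotients of $\widehat F$ with step $\ell$. Let $\Omega_0$ be the set of points of $\Omega$ within $2r$ of the boundary or of an irregular cell. Jensen's inequality gives
$$\int_{\Omega\setminus\Omega_0}|\nabla g|^2\le\frac{4\mathcal E}{(1-2\delta)N\ell^2},\qquad\int_\Omega|\nabla g|^2\le\frac{C\mathcal E}{\log N}.\tag{10}$$
The first bound uses the weights between regular cells and $\bar nk^2=N\ell^2$. The second uses the local estimate just stated.

Let $\varrho_i$ be the uniform probability density on the disc of radius $r$ about $x_i$, folded into $\Omega$. The local estimate and (9) give
$$\nu^\top f=\int_\Omega g\,(\varrho_i-\varrho_j)+o(1)\sqrt{\mathcal E}.$$
Let $\psi$ solve $-\Delta\psi=\varrho_i-\varrho_j$ with Neumann boundary conditions. The Green function of the torus $\mathbb R^2/(2\mathbb Z)^2$ is $-\frac1{2\pi}\log|z|$ plus a smooth function near zero. The method of images therefore gives
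$$|\nabla\psi(z)|\le\frac C{r+|z-x_i|}+\frac C{r+|z-x_j|},\qquad\int_\Omega|\nabla\psi|^2=\frac{\log(1/r)}{2\pi}\Gamma_{ij}+O(1).$$
Here
$$\Gamma_{ij}=\mathcal G(x_i,x_i)+\mathcal G(x_j,x_j)-2\mathcal G(x_i,x_j),\qquad\mathcal G(x,y)=\sum_{y'}\frac{\log(r+|x-y'|)}{\log r}.$$
The sum runs over the four images $y'=(\pm y^1,\pm y^2)$, with distances taken on that torus. The $\Gamma_{ij}$ are uniformly bounded.

We have $\int_{\Omega_0}|\nabla\psi|^2=O(1)$. The boundary strip contributes $O(1)$ by direct integration. By (G1), so do the irregular cells in the windows nearest to $x_i$ and $x_j$. The $s$th ring of windows around either point contributes $O(1/(s\log^2N))$, and there are fewer than $N$ rings.

Now write $\int g(\varrho_i-\varrho_j)=\int\nabla g\cdot\nabla\psi$. Apply Cauchy–Schwarz separately on $\Omega_0$ and on its complement, using (10). Taking the supremum over $f$ gives
$$\nu^\top(I-Q')^+\nu\le\frac{(1+2/k)^2}{(1-2\delta)c}\,\Gamma_{ij}+o(1).$$
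With $v=1/(2c)$ and an absolute constant $C_0$, (8) becomes
$$\mathbb E(X_i^{(1)}-X_j^{(1)})^2\le(1+C_0\delta)(2+v\Gamma_{ij}).\tag{11}$$
In particular, $R=O(1)$.

**Step 4: the maximum.** Variances are larger near the boundary, so a plain union bound does not suffice. By symmetry, consider the triangle $0\le x^2\le x^1\le1/2$. Partition its agents into $O(\log^2N)$ dyadic classes on which
$$r+x^1\asymp r^{\alpha_1},\qquad r+x^2\asymp r^{\alpha_2},\qquad0\le\alpha_1\le\alpha_2\le1.$$
By Markov's inequality, whp every class has at most $N^{1-(\alpha_1+\alpha_2)/2+o(1)}$ agents. Put $\omega=\alpha_2-\alpha_1$, and cover a class by $N^{\omega/2+o(1)}$ boxes of side $r^{\alpha_2}$.

Within a class, up to $o(1)$, we have $\mathcal G(x,x)=1+\alpha_2+2\alpha_1$ and $\mathcal G(x,y)\ge4\alpha_1$. Within one box, $\mathcal G(x,y)\ge2\alpha_1+2\alpha_2$. Hence
$$\tfrac12\Gamma_{ij}\le1-\alpha_2+2\omega\,\mathbf 1\{\text{different boxes}\}+o(1).$$
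Apart from the factor $1+C_0\delta$, the increments in (11) are thus dominated by those of $Y_{\mathrm{box}(i)}+Y'_i$. These are independent centered Gaussian variables with $\operatorname{Var}Y=2v\omega$ and $\operatorname{Var}Y'=1+v(1-\alpha_2)+o(1)$.

Use $\max(Y+Y')\le\frac12\max Y+\max(\frac12Y+Y')$. The expected maximum over the class, divided by $\sqrt{2\log N}$, is then at most $o(1)$ plus
$$\sqrt{\frac\omega2\cdot\frac{v\omega}2}+\sqrt{\Big(1-\frac{\alpha_1+\alpha_2}2\Big)\Big(1+v(1-\alpha_2)+\frac{v\omega}2\Big)}.$$
By Cauchy–Schwarz, this is at most $\sqrt{(1-\alpha_1)(1+v(1-\alpha_1))}\le\sqrt{1+v}$.

Since $R=O(1)$, Gaussian concentration shows that maximizing over the classes adds only $O(\sqrt{\log\log N})$. Therefore $\mu^2\le(1+C_0\delta+o(1))\,2(1+v)\log N$. By (4), whp
$$\Lambda(Q)\le(1+C_0\delta+o(1))\Big(1+\frac1{2c}\Big)N\log N.$$
Letting $\delta\to0$ completes the proof. □

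## 6. CONCLUSION

With equal information matrices, the largest divergence in running consensus is governed by the cover time of $Q^2$, and choosing symmetric weights to minimize it is a convex problem. Equal link weights are optimal on edge-transitive networks, but they are suboptimal on the random geometric networks of [1]. For the radius used there, the optimum is asymptotic to $(1+\frac1{2\pi})N\log N$. Sharp constants for unequal information matrices, for which Remark 1 gives only bounds, and for nonsymmetric weights are not obtained here.
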